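\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[A maximal inequality for local empirical processes]{The maximal inequality for local empirical processes under mixing: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the maximal inequality of \citet{AP} for local empirical processes, and we correct its hypotheses. The inequality was stated for geometrically $\alpha$-mixing data and classes with finite uniform $L_q$ covering numbers, $1<q\le\infty$. For $q=\infty$ we prove it under the original assumptions. For every finite $q$ the original statement is false, even for stationary data and classes of VC dimension at most two. We prove it for all $q$ when $\alpha$-mixing is replaced by $\beta$-mixing. In both valid cases our bound is sharper than the original one. The main step is an average over the translates of a Cantor-like set, which removes the need to quote any concentration inequality.
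\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the local sums $\sum_{i=1}^n\one\{|X_i-x|\le h\}f(Z_i)$ of a weakly dependent sample. Theorem~1 of \citet{AP} bounds an Orlicz norm of their largest deviation from the mean, taken over the point $x$, the bandwidth $h$ and a function class $\F$. It assumes geometric decay of the $\alpha$-mixing coefficients, and it measures $\F$ by uniform $L_q$ covering numbers for some $q\in(1,\infty]$.

Our aim is a simpler proof. The theorem cannot be proved in its stated generality, because \emph{it is false for every $q<\infty$}, as a random walk on an expander graph shows. We prove the one remaining case, $q=\infty$, with no added assumption. We also recover the stated inequality for every $q$ under either of two changes: $\beta$-mixing in place of $\alpha$-mixing, or bracketing numbers in place of covering numbers.

The argument of \citet{AP} rests on the Bernstein inequality of \citet{MPR}, the covariance inequality of \citet[Theorem~1.1]{Rio} and an Orlicz maximal inequality from \citet{VW}. Ours uses none of these. It consists of one decoupling lemma, an exponential moment bound for a single interval, and the dyadic decomposition that \citet{AP} adapt from \citet[Proposition~7.2]{Rio}. Signed functions and two-sided windows are handled directly. The resulting bound has one term fewer, and $\log n$ in place of $(\log n)^2$.

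The work closest to our method is \citet{MPR}, from which we take the idea of decoupling along a Cantor-like set of indices. They treat the omitted indices by repeating the construction about $\log n$ times. We instead average over translates of a single set, using the convexity device of \citet[Section~5]{Hoeffding} and \citet{Janson}. We have not found this shortcut in the literature. Combining independent blocks with symmetrization under $\beta$-mixing is standard; see \citet{Yu}. Our product form of symmetrization plays the role of the offset symmetrization of \citet{LRS}. Among related results, \citet{Escanciano} obtains uniform-in-bandwidth rates under $\beta$-mixing, and \citet{DKMW} prove a Donsker theorem under geometric $\alpha$-mixing. Both use bracketing. \citet{AN} prove a uniform law of large numbers, without a rate, for countable VC classes under ergodic sampling.

Section~\ref{sec:main} states the inequality and the counterexample. Section~\ref{sec:app} derives rates, and Section~\ref{sec:conc} sums up. The two appendices contain the proofs.

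\section{The maximal inequality and its range of validity}\label{sec:main}

We use the Orlicz norm $\norm{W}_{\psi_1}\coloneqq\inf\{s>0:\E e^{|W|/s}\le2\}$.\footnote{Read literally, the definition printed in \citet{AP} makes every norm zero. We treat this as a misprint, since their proof uses the standard norm.} Let $Y_i=(X_i,Z_i)$, $i\in\mathbb N$, take values in $\mathbb R\times\mathcal Z$, where $\mathcal Z$ is a measurable space. For $k\ge1$, compare the joint law of $(Y_i)_{i\le t}$ and $(Y_i)_{i\ge t+k}$ with the product of their laws. Let $\alpha(k)$ be the supremum of the absolute difference over all $t$ and all measurable rectangles. Let $\beta(k)$ be the supremum over all $t$ and all measurable sets. Thus $\alpha(k)\le\beta(k)$.

The setting is that of \citet{AP}. The $X_i$ have a common bounded Lebesgue density $g$, and stationarity is not assumed. The class $\F$ of real functions on $\mathcal Z$ is pointwise measurable and has a bounded envelope $\kappa$. Put $M\coloneqq\norm{\kappa}_\infty$ and, for $\delta\ge0$,
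\[
\omega(\delta)\coloneqq\sup_P\mathcal N(2\delta M,\F,L_q(P)),\qquad H_l(\delta)\coloneqq(l+1)\vee\log\omega(\delta),
\]
where $P$ ranges over the probability measures on $\mathcal Z$. We cover by closed balls with arbitrary measurable centres; the other usual conventions only increase $\omega$. Fix $n\ge2$ and $0<a_n\le b_n$ with $1/n\le\norm g_\infty b_n<1$. Set
\[
K\coloneqq\lceil-\log_2(\norm g_\infty b_n)\rceil,\qquad L\coloneqq\lceil\log_2n\rceil,
\]
so that $1\le K\le L$. Finally, let
\begin{gather*}
S_n(x,f;h)\coloneqq\frac1{\sqrt{nh}}\sum_{i=1}^n\one\{|X_i-x|\le h\}f(Z_i),\\
T_n\coloneqq\sup_{x\in\mathbb R,\ h\in[a_n,b_n),\ f\in\F}|S_n(x,f;h)-\E S_n(x,f;h)|.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $c>0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\alpha(k)\le e^{-2ck}$ for all $k$, and $q=\infty$;
\item[(b)] $\beta(k)\le e^{-2ck}$ for all $k$, and $1\le q\le\infty$.
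\end{enumerate}
Then, with a constant $D$ that depends only on $c$,
\begin{equation}\label{eq:main}
\norm{T_n}_{\psi_1}\le\frac{DM}{\sqrt{na_n}}\sum_{l=K}^L\inf_{\delta\ge0}\varphi_l(\delta),
\end{equation}
where
\[
\varphi_l(\delta)\coloneqq(\log n)H_l(\delta)+\sqrt{nl2^{-l}H_l(\delta)}+n\delta2^{-l}.
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. For comparison, Theorem~1 of \citet{AP} asserts the following. If $\alpha(k)\le e^{-2ck}$ for all $k$, $1<q\le\infty$, and $\omega$ is finite on $(0,\infty)$, then
\begin{equation}\label{eq:AP}
\norm{T_n}_{\psi_1}\le\frac{CM}{\sqrt{na_n}}+\frac{DM}{\sqrt{na_n}}\sum_{l=K}^L\inf_{\delta\ge0}\Psi_l(\delta),
\end{equation}
where $C$ is absolute, $D$ depends only on $c$, and
\begin{align*}
\Psi_l(\delta)&\coloneqq(\log n)^2H_l(\delta)+\sqrt{(nl2^{-l}\vee1)H_l(\delta)}+n\delta\bigl[\rho_l^{1-1/q}+2^{-(l+1)(1-1/q)}\bigr],\\
\rho_l&\coloneqq n^{-1}\Bigl[(\log n)^2(l+1)+\sqrt{(nl2^{-l}\vee1)(l+1)}\Bigr].
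\end{align*}
Term by term, $\varphi_l\le2\Psi_l$. Hence \eqref{eq:main} implies \eqref{eq:AP}, with $C=0$. The next result shows that the restriction on $q$ in (a) is necessary.

\begin{theorem}\label{thm:counter}
Let $c>0$, $n\ge2$, $a_n=1/2$ and $b_n=3/4$. There exist a stationary sequence $(X_i,Z_i)$ with $\alpha(k)\le e^{-2ck}$, $X_i$ uniform on $[0,1]$ and $\mathcal Z$ finite, and a class $\F$ of indicators with VC dimension at most two, such that
\[
\norm{T_n}_{\psi_1}\ge\E T_n\ge\sqrt{n/8}.
\]
For each fixed $q<\infty$, the right-hand side of \eqref{eq:AP} is $O(\sqrt{\log n})$ along these examples. Thus \eqref{eq:AP} fails, even if its constants may depend on $q$.
\end{theorem}

The construction is in Appendix~\ref{app:counter}.

\begin{remark}[The gap in the original proof]
To reach their display~(7), \citet{AP} apply Bernstein's inequality to the members of a net chosen for the empirical measure. These functions depend on the sample, whereas the inequality concerns a fixed function. In case (a) we choose a deterministic net. In case (b) we choose the net conditionally on the data, and then use only the randomness of auxiliary signs.
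\end{remark}

\begin{remark}[Bracketing]\label{rem:bracket}
Let $\bar P$ be the average of the laws of $Z_1,\dots,Z_n$. Redefine $\omega(\delta)$ as the number of brackets of $L_q(\bar P)$-size at most $4\delta M$ needed to cover $\F$. Then \eqref{eq:AP} holds under $\alpha$-mixing for every $q$. Indeed, the proof of case (a) applies with $f^+$ the upper end of a bracket, truncated to $[-M,M]$. By H\"older's inequality, the error $4n\delta p$ in \eqref{eq:bracket} becomes $4n\delta p^{1-1/q}$. The last term of $\varphi_l$ becomes $n\delta2^{-l(1-1/q)}$, and we still have $\varphi_l\le2\Psi_l$.
\end{remark}

\section{Application: classes with polynomial covering numbers}\label{sec:app}

Let $\F$ vary with $n$, with $\omega(\delta)\le C_n\delta^{-v_n}$ for $0<\delta\le1$. Put $\Lambda_n\coloneqq(L+1)\vee\log(C_nn^{v_n})$. Take $\delta=1/n$ in \eqref{eq:main}, and use $\sum_{l\ge K}\sqrt{l2^{-l}}\lesssim\sqrt{K2^{-K}}$ and $2^{-K}\le\norm g_\infty b_n$. Under (a) or (b) this gives
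\[
\norm{T_n}_{\psi_1}\lesssim M\left(\sqrt{\frac{\norm g_\infty b_n}{a_n}K\Lambda_n}+\frac{\Lambda_n(\log n)^2}{\sqrt{na_n}}\right),
\]
with an implied constant that depends only on $c$. In particular, VC classes of growing dimension are covered under geometric $\beta$-mixing. By Theorem~\ref{thm:counter}, $\alpha$-mixing is not enough for them.

Density estimation with the uniform kernel corresponds to $\F=\{1\}$. Case (a) applies with $\delta=0$, so geometric $\alpha$-mixing suffices for
\[
\norm{T_n}_{\psi_1}\lesssim K\sqrt{\frac{\norm g_\infty b_n}{a_n}}+\frac{(\log n)^3}{\sqrt{na_n}}.
\]
If $a_n\asymp b_n\asymp n^{-\gamma}$ with $0<\gamma<1$, this is $O(\log n)$. This confirms the rate announced by \citet{AP} for this estimator. The corresponding rate of \citet{EM} for independent data is $\sqrt{\log n}$.

\section{Concluding remarks}\label{sec:conc}

Under geometric $\alpha$-mixing, the inequality of \citet{AP} is valid exactly when $q=\infty$. Under geometric $\beta$-mixing it is valid for all $q$. Lemma~\ref{lem:dec} below shows where the difference arises: $\alpha$-mixing decouples the exponential of one sum, while $\beta$-mixing also decouples a supremum of such exponentials. A user who can only assume $\alpha$-mixing should therefore control the class by brackets or in the supremum norm.

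\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By scaling, we take $M=1$. Decreasing $c$ weakens the hypotheses, so we take $c\le1/5$. By pointwise measurability and dominated convergence, we take $\F$ countable. Then $T_n$ is measurable, since each window is a decreasing limit of admissible windows with rational $x$ and $h$. Below, $C$ denotes constants that depend only on $c$, and
\[
m\coloneqq\lceil L/c\rceil\le C\log n.
\]

We need one classical covariance bound. If $V\ge0$ is a bounded function of $(Y_i)_{i\le t}$ and $W\ge0$ is a bounded function of $(Y_i)_{i\ge t+k}$, then
\begin{equation}\label{eq:cov}
|\Cov(V,W)|\le\alpha(k)\,\sup V\,\sup W.
\end{equation}
To see this, write $V=\int_0^{\sup V}\one\{V>u\}\,du$, do the same for $W$, and use the definition of $\alpha(k)$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\Xi$ be a countable set of tuples $\xi=(\xi_1,\dots,\xi_n)$ of measurable functions with $|\xi_i|\le c/(2m)$. Suppose that $\beta(k)\le e^{-2ck}$ for all $k$, or that $\Xi$ is a singleton and $\alpha(k)\le e^{-2ck}$ for all $k$. Then there are disjoint blocks $B\subseteq\{1,\dots,n\}$, each of size at most $m$, such that
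\[
\E\sup_{\xi\in\Xi}\exp\Bigl(\frac14\sum_{i=1}^n\xi_i(Y_i)\Bigr)\le e\,\E^*\sup_{\xi\in\Xi}\exp\Bigl(\sum_B\sum_{i\in B}\xi_i(Y_i)\Bigr).
\]
Under $\E^*$, the vectors $Y_B=(Y_i)_{i\in B}$ keep their laws but are independent.
\end{lemma}

\begin{proof}
For $A\subset\mathbb Z$, put $F_A\coloneqq\sup_\xi\exp\sum_{i\in A}\xi_i(Y_i)$. Here and in $Y_A$, indices outside $\{1,\dots,n\}$ are ignored. Let $A_0$ consist of $m$ consecutive integers. Let $A_{j+1}$ consist of two translates of $A_j$, one after the other, separated by a gap of $m+2^j$ integers. Then $|A_L|=2^Lm\ge n$, and $A_L$ spans
\[
2^Lm+\sum_{j=0}^{L-1}2^{L-j-1}(m+2^j)\le2^L(2m+L/2)\le3|A_L|
\]
consecutive integers.

\emph{Averaging.} At most $4|A_L|$ translates of $A_L$ meet $\{1,\dots,n\}$. Choose exactly $4|A_L|$ distinct translates, including all of these. Each $i\in\{1,\dots,n\}$ lies in exactly $|A_L|$ of them. So $\frac14\sum_{i=1}^n\xi_i(Y_i)$ is the average of $\sum_{i\in A}\xi_i(Y_i)$ over the chosen translates $A$. By convexity, the left-hand side in the lemma is at most the average of $\E F_A$. It is therefore at most $\E F_A$ for one translate $A$, which we fix.

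\emph{Splitting.} Make the two halves of $A$ independent, then the two halves of each half, and so on, one piece at a time. After $2^L-1$ splits, the pieces are translates of $A_0$. Their intersections with $\{1,\dots,n\}$ are our blocks.

Consider the split of a translate $R$ of $A_{j+1}$ into its halves $R'$ and $R''$. The other pieces are already independent of $Y_R$, so freeze them and regard $F_A$ as a function of $Y_R$. Since $|R|=2^{j+1}m$, we have $\sup F_A\le e^{2c2^j}\inf F_A$. Making $Y_{R'}$ and $Y_{R''}$ independent changes the mean of $F_A$ by at most
\[
e^{-2c(m+2^j)}\sup F_A\le e^{-2cm}\inf F_A\le2^{-L}\inf F_A.
\]
Under $\beta$-mixing this follows from the definition of $\beta$. For a singleton it follows from \eqref{eq:cov}, because $F_A$ is then a positive function of $Y_{R'}$ times a positive function of $Y_{R''}$. So the mean before a split is at most $1+2^{-L}$ times the mean after it. Finally, $(1+2^{-L})^{2^L}\le e$.
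\end{proof}

For a Borel set $I\subseteq\mathbb R$, define
\[
\nu(I,f)\coloneqq\sum_{i=1}^n\bigl(\one_I(X_i)f(Z_i)-\E[\one_I(X_i)f(Z_i)]\bigr).
\]

\begin{lemma}[One interval]\label{lem:cell}
Assume (a) or (b), and let $\Prob[X_1\in I]=p=2^{-l}$ with $l\ge1$. For $0\le\delta\le1/2$ and $0<t\le c/(4m)$,
\[
\E\sup_{f\in\F}e^{t\nu(I,f)/4}\le e\,\omega(\delta)\exp\bigl(Ct^2nlp+Ctn\delta p\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $\omega(\delta)<\infty$. For a measurable $f$ with $|f|\le1$, write $\zeta_i=\one_I(X_i)f(Z_i)$. We shall apply Lemma~\ref{lem:dec} with $\xi_i(Y_i)=t(\zeta_i-\E\zeta_i)$. The block sums $s_B(f)\coloneqq t\sum_{i\in B}\zeta_i$ satisfy $|s_B(f)|\le tm\le1/20$.

The bound $\E|\zeta_i|\le p$, together with \eqref{eq:cov} for $1+\zeta_i$ and $1+\zeta_j$, gives $|\Cov(\zeta_i,\zeta_j)|\le4\min\{p,e^{-2c|i-j|}\}$. Splitting at $|i-j|=\lceil l/c\rceil$ shows that these bounds sum over $j$ to at most $Clp$. Since $e^u\le1+u+u^2$ for $|u|\le1$, any family of blocks as in Lemma~\ref{lem:dec} satisfies
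\begin{equation}\label{eq:blocks}
\prod_B\E e^{s_B(f)-\E s_B(f)}\le\exp\Bigl(\sum_B\Var s_B(f)\Bigr)\le\exp(Ct^2nlp).
\end{equation}

\emph{Case (a).} Let $\bar P$ be the average of the laws of $Z_1,\dots,Z_n$. Take a $2\delta$-net of $\F$ in $L_\infty(\bar P)$ with at most $\omega(\delta)$ centres. Add $2\delta$ to each centre and truncate to $[-1,1]$. For each $f\in\F$, one of the resulting functions $f^+$ satisfies $f\le f^+\le f+4\delta$ $\bar P$-almost everywhere. Hence, almost surely, for all $f\in\F$,
\begin{equation}\label{eq:bracket}
\nu(I,f)\le\nu(I,f^+)+4n\delta p.
\end{equation}
Apply Lemma~\ref{lem:dec} and \eqref{eq:blocks} to each $f^+$ separately, and add the bounds.

\emph{Case (b).} Apply Lemma~\ref{lem:dec} to the whole class. From now on the blocks are independent, and we write $\E$ for $\E^*$. Put $w_B(f)\coloneqq e^{s_B(f)}/\E e^{s_B(f)}$. By \eqref{eq:blocks}, it suffices to prove
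\begin{equation}\label{eq:goal}
\E\sup_{f\in\F}\prod_Bw_B(f)\le\omega(\delta)e^{32tn\delta p}.
\end{equation}
Let primes refer to an independent copy of the blocks. The $w'_B$ are independent with mean one, so $\prod_Bw_B=\E'\prod_B(1+w_B-w'_B)$. Move the supremum inside $\E'$, and exchange $Y_B$ and $Y'_B$ according to independent uniform signs $\varepsilon_B$. This gives
\[
\E\sup_{f\in\F}\prod_Bw_B(f)\le\E\sup_{f\in\F}\Pi(f),\qquad\Pi(f)\coloneqq\prod_B\bigl(1+\varepsilon_B(w_B(f)-w'_B(f))\bigr).
\]
Given both samples, $\Pi(f)$ is positive and has mean one over the signs, for every $|f|\le1$.

For $|f|,|\tilde f|\le1$, we have $|\log w_B(f)|\le1/10$ and
\[
|\log w_B(f)-\log w_B(\tilde f)|\le|s_B(f)-s_B(\tilde f)|+2\,\E|s_B(f)-s_B(\tilde f)|.
\]
On the square $|u|,|u'|\le1/10$, the partial derivatives of $\log(1+e^u-e^{u'})$ are at most $2$ in absolute value. Therefore
\[
|\log\Pi(f)-\log\Pi(\tilde f)|\le2t\int|f-\tilde f|\,dQ,\qquad Q\coloneqq\mu+\mu'+4\,\E\mu,
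\]
where $\mu(\cdot)\coloneqq\sum_B\sum_{i\in B}\one\{X_i\in I,\ Z_i\in\cdot\,\}$.

Fix both samples. Take a $2\delta$-net of $\F$ in $L_q(Q/Q(\mathcal Z))$ with at most $\omega(\delta)$ centres, truncated to $[-1,1]$. (If $Q=0$, any one centre will do.) It is also a $2\delta$-net in $L_1$, and it does not depend on the signs. Summing over its centres gives
\[
\E_\varepsilon\sup_{f\in\F}\Pi(f)\le\omega(\delta)e^{4t\delta Q(\mathcal Z)}.
\]
This holds for every value of the samples, so the net need not be chosen measurably. Finally, apply $e^u\le1+2u$, valid on $[0,1]$, to each block. This gives $\E e^{4t\delta\mu(\mathcal Z)}\le e^{8tn\delta p}$. Hence $\E e^{4t\delta Q(\mathcal Z)}\le e^{(8+8+16)tn\delta p}$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Repeated bisection at medians gives nested partitions of $\mathbb R$, in which level $l$ consists of $2^l$ intervals of probability $2^{-l}$ under $g$. We call these intervals cells. Let $\Delta_l$ be the supremum of $|\nu(I,f)|$ over $f\in\F$ and the cells $I$ of level $l$.

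Fix $l\ge1$ and $\delta\le1/2$ with $\omega(\delta)<\infty$. Write $p=2^{-l}$ and $H=H_l(\delta)$, and take $t=\min\{c/(4m),\sqrt{H/(nlp)}\}$. Summing Lemma~\ref{lem:cell} over the $2^l$ cells, for both $\F$ and $-\F$, gives
\[
\log\E e^{t\Delta_l/4}\le C(H+tn\delta p)\eqqcolon\lambda,
\]
where we take $C\ge1$, so that $\lambda\ge1$. By Jensen's inequality, $\E e^{t\Delta_l/(8\lambda)}\le e^{1/2}<2$. So $\norm{\Delta_l}_{\psi_1}\le8\lambda/t\le C\varphi_l(\delta)$. Values $\delta>1/2$ do not decrease $\varphi_l$, because $\omega(1/2)=1$. Thus
\begin{equation}\label{eq:level}
\norm{\Delta_l}_{\psi_1}\le C\inf_{\delta\ge0}\varphi_l(\delta).
\end{equation}
Let $\Delta^\circ$ be the variable $\Delta_L$ for the class $\{1\}$. That class has covering numbers equal to one, so the bound \eqref{eq:level} for $\Delta_L$ also holds for $\Delta^\circ$.

Now let $J=[x-h,x+h]$ with $h<b_n$. Its probability is at most $2\norm g_\infty b_n\le4\cdot2^{-K}$. Among the cells of levels $K,\dots,L$ contained in $J$, take the maximal ones. At most four have level $K$. At most two have any given level $l>K$, since their parents are distinct and each parent contains an endpoint of $J$. The rest of $J$ consists of at most two sets $R$, each inside a cell $I$ of level $L$. For these,
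\[
|\nu(R,f)|\le\sum_{i=1}^n\one_I(X_i)+n2^{-L}=\nu(I,1)+2n2^{-L}\le\Delta^\circ+2.
\]
Since $\nu(\cdot,f)$ is additive and $h\ge a_n$,
\[
\sqrt{na_n}\,T_n\le4\sum_{l=K}^L\Delta_l+2\Delta^\circ+4.
\]
Take norms and use \eqref{eq:level}. The constant term is absorbed because $\varphi_L\ge2\log2$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We use two published results.
\begin{enumerate}
\item[(i)] For each prime $r\equiv1\pmod4$, there are finite $(r+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $r+1$, have absolute value at most $2\sqrt r$. These are the nonbipartite graphs of \citet{LPS}.
\item[(ii)] A class of indicators that shatters no three points satisfies $\mathcal N(\epsilon,\F,L_q(P))\le C_0\epsilon^{-2q}$ for all $P$, $1\le q<\infty$ and $0<\epsilon<1$, where $C_0$ is absolute \citep[Theorem~2.6.4]{VW}.
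\end{enumerate}

By (i), choose a graph with girth greater than $2n$ and degree $d\ge2n$ such that $2/\sqrt d\le e^{-2c}$. Let $\mathcal Z$ be its vertex set and $(Z_i)$ the simple random walk started from the uniform law. Let the $X_i$ be iid uniform on $[0,1]$ and independent of the walk. Let $\F$ consist of the indicators of the vertex sets of simple paths with $n$ vertices, and take $\kappa=1$. The bandwidth conditions hold, and $K=1$.

\emph{Mixing.} The transition operator has $L_2$ norm at most $e^{-2c}$ on functions of mean zero. Let $A$ depend on $(Y_i)_{i\le t}$ and $B$ on $(Y_i)_{i\ge t+k}$. By the Markov property,
\[
|\Prob[A\cap B]-\Prob[A]\Prob[B]|=\bigl|\Cov\bigl(\Prob[A\mid Z_t],\Prob[B\mid Z_{t+k}]\bigr)\bigr|\le e^{-2ck}.
\]

\emph{Lower bound.} The walk $Z_1,\dots,Z_n$ never reverses its previous step with probability $(1-1/d)^{n-2}\ge1/2$. By the girth assumption, it then traces a simple path. So some $f\in\F$ has $\sum_{i=1}^nf(Z_i)=n$. On the other hand, every fixed $f\in\F$ has $\E f(Z_i)=n/|\mathcal Z|\le1/2$. Taking $x=h=1/2$, we get $T_n\ge\sqrt{n/2}$ with probability at least $1/2$. Hence $\E T_n\ge\sqrt{n/8}$. The bound $\norm{T_n}_{\psi_1}\ge\E T_n$ follows from $e^u\ge1+u$.

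\emph{Covering numbers.} We use a familiar argument for unique shortest paths; see \citet{ADFGW}. By the girth assumption, two vertices are joined by at most one simple path with at most $n$ vertices. Suppose that $u,v,w$ lie in this order on a path of our class. Then every path of the class through $u$ and $w$ contains $v$. So no three points are shattered.

Now fix $q<\infty$ and take $\delta=1/n$. By (ii), $H_l(1/n)=O(\log n)$ uniformly in $l\le L$. Also $\rho_l=O(1)$. Therefore
\[
\sum_{l=1}^L\Psi_l(1/n)=O\Bigl((\log n)^4+\sqrt{n\log n}\sum_{l\ge1}\sqrt{l2^{-l}}\Bigr)=O\bigl(\sqrt{n\log n}\bigr).
\]
The right-hand side of \eqref{eq:AP} is thus $O(\sqrt{\log n})$. \qed

\end{document}
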